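# SHARP BOUNDS ON THE COST OF DIMENSION SLICING VIA TOTAL SOBOL' INDICES FOR LEAST-SQUARES CALIBRATION WITH A UNIFORMLY DISTRIBUTED BEST FIT

Claude

*Autonomous unpublished manuscript*

A computer model with many parameters is often calibrated by optimizing the $d$ parameters with the largest total Sobol' indices and freezing the others. We determine how well the indices control the resulting excess loss. We consider squared-error loss with $M$ outputs, a uniformly distributed best-fitting parameter, uniformly drawn frozen values and exact optimization of the selected parameters. No smoothness is assumed. Let $t^2$ be the sum of the unnormalized total indices of the frozen parameters. At any fixed confidence level, the excess loss is at most a multiple of $t$ that does not depend on the total number of parameters. The worst-case multiple has order $\sqrt M$ if the selection is made in advance. If the selection uses the data, it is $\sqrt M\{e/(e-1)\}^{d/2+o(d)}$. Trying several frozen settings produces a sharp threshold. For fixed $\gamma\in(0,1)$, the multiple remains exponential in $d$ with $e^{(1-\gamma)d}$ settings, and falls to $O(\sqrt{Md})$ with order $e^{(1+\gamma)d}$ settings. No sequential design with fewer than $e^{M/8}/2$ runs improves the order $\sqrt{Md}$. The exponential lower bounds use imperfect models and require $M$ to be large enough relative to $d$.

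*Key words and phrases.* Factor fixing, global sensitivity analysis, maximal inequality, parameter calibration, regret lower bound.

## 1. Introduction

Calibrating a computer model means finding parameter values at which its outputs resemble field observations. When there are dozens of parameters, a search over all of them is expensive. A common remedy is to search over a few *major* parameters while the remaining *minor* parameters are held fixed.

Jeong and Byon (2026) call this *dimension slicing*. Their method, Ex-Sliced-Calib, favors major parameters whose total Sobol' indices are large. The indices are computed for a surrogate of the calibration loss, so they depend on the field data. The minor parameters usually stay at their best known values and are occasionally refreshed by a space-filling design.

The regret analysis in that paper concerns a simplified method, in which the $d$ influential parameters out of $D$ are known beforehand and the minor design is never refreshed. Its Theorem 4.1 bounds the average regret by terms that decrease with the budget, plus the residual

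$$
\rho_{\max}\,b\sqrt{\log(8Dc/\delta)}\,(D-d). \tag{1}
$$

Here $\rho_{\max}b$ is the scale of the largest minor partial derivative, $c$ is a constant and $\delta$ is the failure probability. The method thus measures importance by variances, whereas the theorem measures it by suprema of derivatives. This leaves three questions. Can (1) be replaced by a bound in terms of the Sobol' indices? What does it cost to select the slice from the data? How much does refreshing the minor design help?

This study answers these questions for squared-error loss, when the best-fitting parameter follows the uniform distribution that also defines the indices. We call a uniformly drawn minor design an *anchor*. Let $t^2$ be the sum of the minor total indices multiplied by the variance of the loss. Table 1 gives the worst-case ratio of the excess loss to $t$, when the major parameters are optimized exactly at each of $n$ anchors.

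**Table 1.** *Worst-case cost of slicing in units of $t$, for a model with $M$ outputs. The first row concerns the root mean square of the anchor-averaged ratio. The other rows are at confidence $1-\delta$, with $\delta\le1/4$ and $\gamma\in(0,1)$ fixed.*

| Major set | Anchors | Cost | Lower bound uses |
|---|---|---|---|
| Fixed in advance | $n=1$ | exactly $\sqrt{M+1}$ | perfect model |
| Chosen from data | $n=1$ | $\sqrt M\{e/(e-1)\}^{d/2+o(d)}$ | imperfect model, $M\ge e^{d/8}$ |
| Chosen from data | $n\le e^{(1-\gamma)d}$ | $\sqrt M\,e^{\Theta(d)}$ | imperfect model, $M\ge2d^2$ |
| Chosen from data | $n\ge2e^{(1+\gamma)d}\log(2/\delta)$ | $\Theta(\sqrt{Md/\delta})$ | perfect model, $n<e^{M/8}/2$ |

None of the entries depends on $D$. The upper bounds in the last three rows hold for every selection rule that does not look at the anchors. The lower bounds hold for the rule that takes the $d$ largest exact indices.

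Section 2 motivates the setting, and Section 3 discusses earlier work. Section 4 states the results, Section 5 constructs the extremal examples, and Section 6 concludes. All proofs are in the Supplementary Material that follows the references.

## 2. Motivating example

A variance can miss a narrow minimum. Divide the range of one parameter into $M$ equal cells, and let the model return the $j$th standard basis vector of $\mathbb R^M$ on the $j$th cell. If the data come from one cell, the loss is $0$ there and $2$ elsewhere. Its variance is $4(M-1)/M^2$, yet freezing the parameter at a random value costs $2(M-1)/M$ on average. The cost is $\sqrt{M-1}$ standard deviations.

Hence Sobol' indices give no guarantee for general objectives. The example, however, spends one output on each possible location of the minimum. We will see that a least-squares model with few outputs cannot hide a narrow minimum at most locations.

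This observation is useful when one model is calibrated to many systems, as in the community-scale building application envisioned by Jeong and Byon (2026). The best-fitting parameter then varies from building to building. Those authors point out that the influential subset also varies with the building and its operating conditions. This second kind of variation separates the first row of Table 1 from the others.

## 3. Literature review

Total indices were introduced by Homma and Saltelli (1996). The closest earlier guarantee is that of Sobol' et al. (2007): freezing a group of inputs at a random value gives a mean squared approximation error equal to twice the group's unnormalized total index. That result concerns a fixed function at an independent random point. It does not apply at the minimizer, or to a group selected using data that depend on the point.

Spagnol, Le Riche and Da Veiga (2019) showed by examples that Sobol' indices can be misleading in optimization, and proposed indices based on sublevel sets. Wang et al. (2022) documented unexpectedly large errors from factor fixing. Screening by total indices nevertheless remains in use in Bayesian optimization (Triantafyllou, Bernardi and Papathanasiou (2026)). The regret bounds of Li et al. (2017), Shen and Kingsford (2023) and Jeong and Byon (2026) all control the frozen coordinates through Lipschitz constants. We are not aware of an earlier bound on the excess calibration loss in terms of its Sobol' indices that needs no regularity assumption.

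Several of our tools are known. We use the ANOVA decomposition and the inequality of Efron and Stein (1981). The bound for a fixed slice is a leverage calculation, similar to the dimension bound of Russo and Van Roy (2016) for linear bandits. We also use volumetric spanners (Hazan and Karnin (2016)), obtained by the determinant argument of Bhaskara, Mahabadi and Vakilian (2023). Conditioning on a few favorably chosen coordinates appears in Bourgain's appendix to Friedgut (1999). Our two inequalities for such conditioning are proved by tangent-line estimates, in the spirit of pathwise proofs of Doob's inequalities (Acciaio et al. (2013)).

## 4. Methodology

**4.1. Problem formulation.** Let $\Theta=[0,1]^D$ carry the uniform measure, and let $\|\cdot\|$ be the norm of $L^2(\Theta)$. A computer model is a bounded Borel map $\eta:\Theta\to\mathbb R^M$, which stacks the outputs at all field inputs. For data $y\in\mathbb R^M$, the loss is

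$$
f_y(\theta)=|y-\eta(\theta)|^2,
$$

where $|\cdot|$ is the Euclidean norm. Dividing by the number of observations would change none of the results.

**Assumption 4.1.** *The pair $(\theta^*,y)$ is random, $\theta^*$ is uniform on $\Theta$, and $\theta^*$ minimizes $f_y$ almost surely.*

An *instance* consists of $D$, $\eta$ and such a joint distribution. It is *perfect* if $y=\eta(\theta^*)$, and *imperfect* otherwise. The minimizer need not be unique.

**4.2. Importance quantification.** For $S\subseteq[D]=\{1,\dots,D\}$, let $E_S$ integrate out the coordinates in $S$, and write $E_k=E_{\{k\}}$. The unnormalized total index of parameter $k$ is

$$
\tau_k^2=\|f_y-E_kf_y\|^2=T_k\operatorname{Var}(f_y),
$$

where $T_k$ is the usual total Sobol' index. For a major set $J\subseteq[D]$, put

$$
t=\Big(\sum_{k\notin J}\tau_k^2\Big)^{1/2}.
$$

The set $J$ may depend on the data and on auxiliary randomness. The *top-$d$ rule* takes $d$ parameters with the largest $\tau_k$.

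**4.3. Sliced design.** Let the anchors $\xi_1,\dots,\xi_n$ be independent uniform points of $\Theta$, independent of $(\theta^*,y,J)$. The subscript $-J$ denotes the coordinates outside $J$. The *slicing gap* is

$$
\Delta_n=\min_{l\le n}\ \inf_{u\in[0,1]^J}f_y(u,\xi_{l,-J})-f_y(\theta^*).
$$

For any design confined to these $n$ slices, the average regret equals $\Delta_n$ plus the average regret relative to the infimum over the slices. Thus $\Delta_n$ is the part of the regret that further optimization of the major parameters cannot remove, and $\Delta_1$ is the quantity that (1) accounts for.

Define $\Lambda_n(M,d,\delta)$ as the infimum of all $\Lambda$ such that

$$
P(\Delta_n>\Lambda t)\le\delta
$$

for every instance with $M$ outputs and every selection rule with $|J|\le d$. The dimension $D$ is unrestricted.

**4.4. Regret bound analysis.** Throughout, $M,d\ge1$ and $\delta\in(0,1)$. We begin with a major set that is known beforehand.

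**Theorem 4.1.** *Suppose that Assumption 4.1 holds and $J$ is deterministic. Let $\bar\Delta=E(\Delta_1\mid\theta^*,y)$. With the convention $0/0=0$,*

$$
E\{(\bar\Delta/t)^2\}\le M+1,\qquad P\Big\{\Delta_1>\sqrt{2(M+1)/\delta}\;t\Big\}\le\delta .
$$

*For every $M$, the constant $M+1$ in the first inequality is the best possible, even among perfect instances.*

The proof uses the fact that $(\theta^*_J,\xi_{1,-J})$ is uniform. This fails when $J$ depends on the data. For example, a rule may retain the unusual coordinates of $\theta^*$, and the anchor then adds unusual coordinates of its own. A union bound over all major sets would introduce a factor depending on $\binom Dd$. The next two theorems have no dependence on $D$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds and $|J|\le d$. For $p>1$, set $\kappa_p=1-(1-1/p)^{p-1}$. With probability at least $1-2\delta$,*

$$
\Delta_1\le120\,d\,\sqrt{(M+1)\,\kappa_p^{-d}\,\delta^{-p-1}}\;t .
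$$

**Theorem 4.3.** *Suppose that Assumption 4.1 holds and $|J|\le d$. Let $\gamma\in(0,1]$ and $n\ge2e^{(1+\gamma)d}\log(1/\delta)$. With probability at least $1-2\delta$,*

$$
\Delta_n\le140\sqrt{\frac{(M+1)d}{\gamma\delta}}\;t .
$$

Note that $\kappa_p\to1-1/e$ as $p\to\infty$. Neither this constant nor the base $e$ in Theorem 4.3 can be improved.

**Theorem 4.4.** *There are imperfect instances satisfying Assumption 4.1 for which the top-$d$ rule has the following behavior. The probabilities tend to one as $d\to\infty$, uniformly over the stated ranges of $M$ and $n$.*

*(a) There is an absolute constant $C$ such that, for every large $d$ and every $M\ge e^{d/8}$, some instance satisfies*

$$
P\Big\{\Delta_1>\sqrt M\Big(\frac e{e-1}\Big)^{d/2}e^{-Cd^{2/3}}\,t\Big\}=1-o(1).
$$

*(b) For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for every large $d$ and every $M\ge2d^2$, some instance satisfies*

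$$
P\big\{\Delta_n>\sqrt M\,e^{c_\gamma d}\,t\big\}=1-o(1)\qquad\text{for all }n\le e^{(1-\gamma)d}.
$$

The order $\sqrt{Md/\delta}$ cannot be improved either, even by choosing the anchors adaptively. By a *sequential design* we mean a possibly randomized procedure that is given $y$, $J$ and the exact indices, and then chooses points of $\Theta$ one at a time. At each step it observes $\eta$ on the entire $J$-slice through the chosen point. It is credited with the infimum of the loss over the observed slices. Ordinary simulation runs give less information and less credit.

**Theorem 4.5.** *Let $\delta\le1/4$, and let $J$ follow the top-$d$ rule. For every sequential design with fewer than $e^{M/8}/2$ steps, there is a perfect instance with $M$ outputs and $D=d+1$ on which, with probability greater than $\delta$, the credited loss exceeds*

$$
\min f_y+\sqrt{\frac{Md}{8\delta}}\;t .
$$

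**Corollary 4.6.** *Fix $\delta\le1/4$ and $\gamma\in(0,1)$.*

*(a) As $d\to\infty$ with $M\ge e^{d/8}$, we have $\Lambda_1(M,d,\delta)=\sqrt M\{e/(e-1)\}^{d/2+o(d)}$.*

*(b) As $d\to\infty$ with $M\ge2d^2$ and $n\le e^{(1-\gamma)d}$, we have $\Lambda_n(M,d,\delta)=\sqrt M\,e^{\Theta(d)}$.*

*(c) If $2e^{(1+\gamma)d}\log(2/\delta)\le n<e^{M/8}/2$, then*

$$
\sqrt{\frac{Md}{8\delta}}\le\Lambda_n(M,d,\delta)\le280\sqrt{\frac{Md}{\gamma\delta}} .
$$

The upper bounds follow from Theorems 4.2 and 4.3 with $\delta/2$ in place of $\delta$, together with $\Delta_n\le\Delta_1$. In Theorem 4.2, take $p=1+\sqrt d$ and use $\kappa_p\ge1-e^{-1+1/p}$. The lower bounds are Theorems 4.4 and 4.5.

To compare with (1), suppose that $f_y$ is $\rho$-Lipschitz in each minor parameter. Then $\tau_k^2\le\rho^2/12$, so $t\le\rho\sqrt{(D-d)/12}$. For fixed $M$, $d$ and $\delta$, our residual therefore grows at most like $\rho\sqrt{D-d}$, whereas the Lipschitz residual is $\rho(D-d)$. The assumptions differ: we use the least-squares structure and a uniform $\theta^*$ in place of a Gaussian process prior.

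The upper-bound proofs control $f_y(\theta^*_J,\xi_{l,-J})-f_y(\theta^*)$ and do not need $\theta^*$ to be a minimizer. The probability bounds therefore also hold when $\theta^*$ is a uniform true parameter and $y=\eta(\theta^*)+\text{noise}$. In that case the gap is measured from the loss at the true parameter.

## 5. Extremal examples

Below, $\mathbf e_j$ is a standard basis vector and $\mathcal V=\{\pm M^{-1/2}\}^M$. In Examples II and III, one parameter is labeled $\theta_0$.

**Example I (fixed slice).** The model depends on a single minor parameter. Under the uniform measure, $\eta=0$ with probability $\varepsilon$, and otherwise $\eta$ is uniform on $\mathcal V$. The data are $y=\eta(\theta^*)$.

**Example II (overloading).** Let $s=d-1$. Fix integers $\ell\ge1$, $m\ge2$ and $q>s$, and a number $\lambda\in(0,s^2)$. The parameter $\theta_0$ determines a uniform label $a\in[m]$. The other parameters form $\ell$ groups of size $s^2$. Call parameter $k$ *active*, and set $z_k=1$, if $\theta_k\le\lambda/s^2$. Otherwise set $z_k=0$. Let $\phi=1$ if some group has at least $q$ active parameters, and $\phi=0$ otherwise. Define

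$$
\eta(\theta)=\Big(\mathbf e_a,\ \phi\,\mathbf e_a,\ z,\ \sqrt{\ell s^2+1-\phi-\textstyle\sum_kz_k}\Big)\in\mathbb R^{2m+\ell s^2+1}.
$$

Let $\mathcal G$ be the event that, at $\theta^*$, we have $\phi=0$ and some group has at least $s$ active parameters. On $\mathcal G$, let $I$ consist of the first $s$ active parameters in the first such group. With $a^*$ the label of $\theta^*$ and $A\ge1$ a large constant, set

$$
y=\tfrac12\big(A\mathbf e_{a^*},\ -\mathbf e_{a^*},\ A\mathbf 1_I,\ 0\big).
$$

Outside $\mathcal G$, set $y=\eta(\theta^*)$.

On $\mathcal G$, fitting the data forces the parameters in $I$ to be active. An anchor supplies about $\lambda$ further active parameters in the same group, and together they trigger the penalty $\phi$. The penalty is very rare under uniform sampling, so it contributes almost nothing to the indices.

**Example III (hidden parameter).** The parameters are $\theta_0,\dots,\theta_d$. The first determines a label $a$, which equals each $j\in[d]$ with probability $2\delta/d$ and equals $0$ otherwise. For $j\in[d]$, let $v_j:[0,1]\to\mathcal V$ be a step function that maps $2^M$ equal cells bijectively onto $\mathcal V$. Set

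$$
\eta(\theta)=\begin{cases}v_a(\theta_a)+5a\,\mathbf e_1,&a\ge1,\\0,&a=0,\end{cases}\qquad y=\eta(\theta^*).
$$

When $a^*\ge1$, the data depend on $\theta^*_{a^*}$, yet this parameter has the smallest total index.

## 6. Conclusion

For least-squares calibration with a uniformly distributed best fit, the total Sobol' indices of the loss control the cost of slicing, whatever the number of parameters. Selecting the slice from the data can multiply that cost by a factor exponential in the trial dimension. Refreshing the minor design removes this factor, and the worst-case number of refreshes needed is $e^{(1+o(1))d}$.

The constants in Theorems 4.2 and 4.3 are large, so these results describe scaling and do not give practical tolerances. We have held the major set fixed after its selection, and have not analyzed the surrogate errors or repeated reselection in Ex-Sliced-Calib. Our extremal models are piecewise constant, and better bounds may hold under smoothness assumptions. It remains open whether the exponential factor can occur for perfect models.

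# SUPPLEMENTARY MATERIAL

Put $r=M+1$. For $c\in\mathbb R^r$, let $g_c=c^\top(|\eta|^2,\eta_1,\dots,\eta_M)$. Then $f_y=|y|^2+g_{(1,-2y)}$, so every loss lies, up to a constant, in one space of dimension at most $r$. Integrals without limits are over $\Theta$. The Efron–Stein inequality gives

$$
\|(\mathrm{Id}-E_S)f_y\|^2\le\sum_{k\in S}\tau_k^2 . \tag{S.1}
$$

If $W\subset L^2(\Theta)$ has a finite orthonormal basis $(w_i)$, let $\chi_W=\sum_iw_i^2$. Then

$$
\int\chi_W=\dim W,\qquad |h|\le\|h\|\,\chi_W^{1/2}\quad\text{a.e. for }h\in W . \tag{S.2}
$$

We apply this only to finitely many families that depend linearly on a finite-dimensional coefficient vector. The exceptional null set can therefore be chosen independently of that vector.

## A. Proof of Theorem 4.1

Let $W=\{(\mathrm{Id}-E_{[D]\setminus J})g_c:c\in\mathbb R^r\}$ and $h=(\mathrm{Id}-E_{[D]\setminus J})f_y$. Then $h\in W$, and $\|h\|\le t$ by (S.1). With $\tilde\theta=(\theta^*_J,\xi_{1,-J})$,

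$$
0\le\Delta_1\le f_y(\tilde\theta)-f_y(\theta^*)=h(\tilde\theta)-h(\theta^*).
$$

Given $(\theta^*,y)$, the variable $h(\tilde\theta)$ has mean zero. Both $\theta^*$ and $\tilde\theta$ are uniform, so (S.2) yields

$$
\bar\Delta^2\le t^2\chi_W(\theta^*),\qquad E(\Delta_1^2\mid\theta^*,y)\le t^2\,E\{\chi_W(\theta^*)+\chi_W(\tilde\theta)\mid\theta^*,y\}.
$$

Hence $E(\bar\Delta/t)^2\le r$ and $E(\Delta_1/t)^2\le2r$. Markov's inequality gives the probability bound.

For sharpness, use Example I. If $y=0$, then $\bar\Delta=1-\varepsilon$ and $t^2=\varepsilon(1-\varepsilon)$. Otherwise $\bar\Delta=2-\varepsilon$ and $t^2=(1-\varepsilon)(\varepsilon+4/M)$. Therefore

$$
E(\bar\Delta/t)^2=1-\varepsilon+\frac{(2-\varepsilon)^2}{\varepsilon+4/M}\longrightarrow M+1\qquad(\varepsilon\to0).\qquad\square
$$

## B. Lemmas for data-dependent slices

We split the coordinates into $d$ random blocks, so that a typical block contains a bounded number of major parameters. Lemma B.1 handles all selections within one block. Lemma B.2 joins the blocks into a path from $\theta^*$ to the slice. Lemma B.3 controls the bias that selection introduces along this path.

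For $B\subseteq[D]$ and an integer $j\ge0$, call $(c,U)$ *admissible* if $U\subseteq B$, $|U|\le j$ and $\|(\mathrm{Id}-E_{B\setminus U})g_c\|\le1$. Define

$$
\Gamma_{B,j}(\theta)=\sup_{(c,U)\text{ admissible}}\big\{(\mathrm{Id}-E_{B\setminus U})g_c(\theta)\big\}^2\in[0,\infty].
$$

By homogeneity, wherever $\Gamma_{B,j}$ is finite we have

$$
|(\mathrm{Id}-E_{B\setminus U})f_y|\le\Gamma_{B,j}^{1/2}\,\|(\mathrm{Id}-E_{B\setminus U})f_y\| \tag{S.3}
$$

for all $y$ and all $U\subseteq B$ with $|U|\le j$.

**Lemma B.1.** *We have $\int\Gamma_{B,j}\le18\,r\,2^j$.*

*Proof.* By monotone convergence, it suffices to restrict $c$ to an arbitrary closed ball centered at zero. The set $\mathcal C$ of vectors in this ball that belong to an admissible pair is compact and spans $\mathbb R^r$.

Choose $c_1,\dots,c_{2r-1}\in\mathcal C$, with repetitions allowed, to maximize $\det G$, where $G=\sum_ic_ic_i^\top$. Fix $c\in\mathcal C$ and append it to this list. Omitting one vector at a time gives $2r$ determinants of the same form, each at most $\det G$. By the Cauchy–Binet formula, their sum is $r\det(G+cc^\top)$. Hence $1+c^\top G^{-1}c\le2$. With $a_i=c_i^\top G^{-1}c$, we obtain

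$$
c=\sum_ia_ic_i,\qquad\sum_ia_i^2=c^\top G^{-1}c\le1 .
$$

For $V\subseteq B$, let $P_V=E_{B\setminus V}\prod_{k\in V}(\mathrm{Id}-E_k)$. These are mutually orthogonal projections, and $E_{B\setminus U}=\sum_{V\subseteq U}P_V$. Choose $U_i$ so that $(c_i,U_i)$ is admissible, and put

$$
W=\operatorname{span}\{P_Vg_{c_i}:V\subseteq U_i,\ i\le2r-1\}.
$$

Then $\dim W\le2r2^j$. The space $W$ is invariant under the self-adjoint operators $E_k$, $k\in B$, so the orthogonal projection $\Pi$ onto $W$ commutes with them. Let $u_i=(\mathrm{Id}-\Pi)g_{c_i}$. Since $E_{B\setminus U_i}g_{c_i}\in W$, we have $\|u_i\|\le1$.

Now let $(c,U)$ be admissible with $c\in\mathcal C$, and put $h=(\mathrm{Id}-E_{B\setminus U})g_c$. Then

$$
h=\Pi h+\sum_ia_i\Big(u_i-\sum_{V\subseteq U}P_Vu_i\Big).
$$

Since $\|\Pi h\|\le1$, (S.2) and the Cauchy–Schwarz inequality give

$$
|h|\le\chi_W^{1/2}+\Big(\sum_iu_i^2\Big)^{1/2}+2^{j/2}\Big(\sum_i\sum_{V\subseteq B}(P_Vu_i)^2\Big)^{1/2}
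$$

outside a null set that does not depend on $(c,U)$. The right side does not depend on $(c,U)$ either. Each of its three terms has $L^2$ norm at most $\sqrt{2r2^j}$. $\square$

For a map $H:[D]\to[d]$, let $B_i=H^{-1}(i)$. Define

$$
K_i=\sum_{j\ge0}3^{-j}\Gamma_{B_i,j}\quad(1\le i\le d),\qquad L_i=K_i+K_{i+1}\quad(0\le i\le d),
$$

with $K_0=K_{d+1}=0$. These functions depend only on $\eta$ and $H$. Lemma B.1 gives $\int K_i\le54r$, and so

$$
\sum_{i=0}^d\int L_i\le108\,rd . \tag{S.4}
$$

Fix $\theta$, $y$ and $J$ with $|J|\le d$, and let $\xi$ be an anchor. Put $\theta^0=\theta$. Obtain $\theta^i$ from $\theta^{i-1}$ by replacing the coordinates in $B_i\setminus J$ with those of $\xi$. Then $\theta^d=(\theta_J,\xi_{-J})$, and for bounded $h$,

$$
E_\xi\{h(\theta^i)\mid\theta^0,\dots,\theta^{i-1}\}=E_{B_i\setminus J}h(\theta^{i-1}). \tag{S.5}
$$

Write

$$
j_i=|B_i\cap J|,\qquad Q_H=\sum_{i=1}^d3^{j_i}\sum_{k\in B_i\setminus J}\tau_k^2,\qquad\Sigma_H=\sum_{i=0}^dL_i(\theta^i).
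$$

**Lemma B.2.** *Suppose that nonnegative numbers $\Psi_H$ have average at most $\psi$ over all maps $H$. Then there is a map $H$, not depending on $\xi$, such that $\Psi_H\le2\psi$ and, whenever $\Sigma_H<\infty$,*

$$
\{f_y(\theta_J,\xi_{-J})-f_y(\theta)\}^2\le4e^2t^2\,\Sigma_H .
$$

*Proof.* The function $E_{B_i\setminus J}f_y$ has the same value at $\theta^{i-1}$ and $\theta^i$. By (S.1), (S.3) and $\Gamma_{B_i,j_i}\le3^{j_i}K_i$,

$$
|f_y(\theta^i)-f_y(\theta^{i-1})|\le\Big(3^{j_i}\sum_{k\in B_i\setminus J}\tau_k^2\Big)^{1/2}\big\{K_i(\theta^{i-1})^{1/2}+K_i(\theta^i)^{1/2}\big\}.
$$

Summing and applying the Cauchy–Schwarz inequality bounds the squared total change by $2Q_H\Sigma_H$.

For a uniformly random $H$ and $k\notin J$, the number of elements of $J$ in the block containing $k$ is $\mathrm{Bin}(|J|,1/d)$. The average of $Q_H$ is therefore $(1+2/d)^{|J|}t^2\le e^2t^2$. Fewer than half of the maps have $Q_H>2e^2t^2$, and fewer than half have $\Psi_H>2\psi$. Some map has neither property. $\square$

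For a Borel function $h:\Theta\to[0,1]$ and $p>1$, define

$$
\mathcal N_Bh=\max_{U\subseteq B}\kappa_p^{|U|/p}E_{B\setminus U}h,\qquad\mathcal M_Bh=\min_{U\subseteq B}e^{|U|}E_{B\setminus U}h .
$$

Both functions take values in $[0,1]$.

**Lemma B.3.** *(i) We have $\int(\mathcal N_Bh)^p\le\int h^p$. (ii) We have $\int\log\mathcal M_Bh\ge\int\log h$.*

*Proof.* First let $B=\{k\}$ and $\bar h=E_kh$. For (i), we claim that

$$
\max(\bar h^p,\kappa_ph^p)\le h^p-p\bar h^{p-1}(h-\bar h).
$$

The bound for $\bar h^p$ follows from convexity. The bound for $\kappa_ph^p$ is immediate if $\bar h\ge h$. Otherwise put $x=\bar h/h$ and use $px^{p-1}(1-x)\le(1-1/p)^{p-1}=1-\kappa_p$. The subtracted term integrates to zero, which proves (i) for one coordinate.

For (ii), we may assume $\int\log h>-\infty$, so that $h$ and $\bar h$ are positive almost everywhere. Then

$$
\log\min(\bar h,eh)\ge\log h+1-h/\bar h .
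$$

For $\bar h$ this follows from $\log x\le x-1$, and for $eh$ it follows from $h/\bar h\ge0$. Since $\int h/\bar h=1$, this proves (ii) for one coordinate.

For $k\notin B$, separating the sets $U$ according to whether they contain $k$ gives

$$
\mathcal N_{B\cup\{k\}}h\le\mathcal N_{\{k\}}\mathcal N_Bh,\qquad\mathcal M_{B\cup\{k\}}h\ge\mathcal M_{\{k\}}\mathcal M_Bh .
$$

Induction on $|B|$ completes the proof. $\square$

## C. Proofs of Theorems 4.2 and 4.3

In both proofs, the path of Section B starts at $\theta=\theta^*$.

*Proof of Theorem 4.2.* Let $R=216\,rd\,\kappa_p^{-d}\delta^{-p-1}$. For each $H$, put $b_i=\mathbb 1\{L_i>R\}$ and define

$$
h_d=b_d,\qquad h_{i-1}=\max(b_{i-1},\mathcal N_{B_i}h_i).
$$

These functions do not depend on $y$ or $J$. By Lemma B.3(i), Markov's inequality and (S.4),

$$
\int h_0^p\le\sum_{i=0}^d\int b_i\le\tfrac12\kappa_p^d\delta^{p+1}.
$$

Backward induction gives

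$$
h_i(\theta^i)\ge\kappa_p^{(j_{i+1}+\dots+j_d)/p}\,P_\xi\Big\{\max_{l\ge i}b_l(\theta^l)=1\ \Big|\ \theta^0,\dots,\theta^i\Big\}. \tag{S.6}
$$

Indeed, the case $i=d$ is the definition. For $i<d$, the left side is $1$ if $b_i(\theta^i)=1$. Otherwise, take $U=B_{i+1}\cap J$ in the definition of $\mathcal N_{B_{i+1}}$ and apply (S.5).

Since $\theta^*$ is uniform, with probability at least $1-\delta$ the average of $\Psi_H=h_0(\theta^*)^p$ over $H$ is at most $\kappa_p^d\delta^p/2$. Condition on $(\theta^*,y,J)$ in this event, and choose $H$ by Lemma B.2. Then $h_0(\theta^*)\le\kappa_p^{d/p}\delta$. By (S.6) with $i=0$, with conditional probability at least $1-\delta$ we have $L_i(\theta^i)\le R$ for all $i$. In that case $\Sigma_H\le2dR$, and

$$
\Delta_1^2\le8e^2dR\,t^2=1728e^2\,rd^2\kappa_p^{-d}\delta^{-p-1}t^2 .
$$

Finally, $1728e^2<120^2$. $\square$

*Proof of Theorem 4.3.* Let $\alpha=\gamma\delta/(216r)$. For each $H$, define

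$$
h_d=e^{-\alpha L_d},\qquad h_{i-1}=e^{-\alpha L_{i-1}}\mathcal M_{B_i}h_i .
$$

By Lemma B.3(ii) and (S.4), the nonnegative function $-\log h_0$ has integral at most $108\alpha rd=\gamma\delta d/2$. Taking $U=B_i\cap J$ in $\mathcal M_{B_i}$ and applying (S.5) successively gives

$$
h_0(\theta^*)\le e^{|J|}\,E_\xi e^{-\alpha\Sigma_H}.
$$

With probability at least $1-\delta$, the average of $\Psi_H=-\log h_0(\theta^*)$ over $H$ is at most $\gamma d/2$. Condition on $(\theta^*,y,J)$ in this event, and choose $H$ by Lemma B.2. Then

$$
E_\xi e^{-\alpha\Sigma_H}\ge\beta:=e^{-(1+\gamma)d}.
$$

Since $e^{-\alpha\Sigma_H}\le1$, an anchor satisfies $e^{-\alpha\Sigma_H}\ge\beta/2$ with probability at least $\beta/2$. The probability that none of the $n$ anchors does so is at most $e^{-n\beta/2}\le\delta$. For an anchor that does, $\Sigma_H\le(2d+\log2)/\alpha\le3d/\alpha$. Lemma B.2 then gives

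$$
\Delta_n^2\le\frac{12e^2d}{\alpha}\,t^2=2592e^2\,\frac{rd}{\gamma\delta}\,t^2 .
$$

Finally, $2592e^2<140^2$. $\square$

## D. Proof of Theorem 4.4

We use Example II. In both parts, $M\ge2\ell s^2+4$ for large $d$. Take $m=\lfloor(M-\ell s^2-1)/2\rfloor\ge M/4$, and append a zero output if needed to reach exactly $M$ outputs.

The norm $|\eta|$ is constant. On $\mathcal G$, therefore,

$$
f_y(\theta)=\text{const}+A\,\mathbb 1\{a\ne a^*\}+A\sum_{k\in I}(1-z_k)+\mathbb 1\{a=a^*\}\,\phi . \tag{S.7}
$$

The last three terms are nonnegative and vanish at $\theta^*$. Outside $\mathcal G$ we have $f_y(\theta^*)=0$. Thus Assumption 4.1 holds.

On $\mathcal G$, the indices of the parameters in $\{0\}\cup I$ tend to infinity with $A$, while every other $\tau_k$ is at most $1/2$. Choose $A$ large enough that the top-$d$ rule selects $J=\{0\}\cup I$.

Let $Z\sim\mathrm{Bin}(s^2,\lambda/s^2)$. A minor parameter affects (S.7) only if $a=a^*$ and exactly $q-1$ other parameters in its group are active. Hence, on $\mathcal G$,

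$$
t^2\le\frac{\ell s^2}m\cdot\frac\lambda{s^2}\,P\{\mathrm{Bin}(s^2-1,\lambda/s^2)=q-1\}=\frac{\ell q}m\,P(Z=q)\le\frac{4\ell q}M\,P(Z=q). \tag{S.8}
$$

For an anchor, let $Z'$ count its active parameters that lie in the group containing $I$ but outside $I$. Given the data, $Z'\sim\mathrm{Bin}(s^2-s,\lambda/s^2)$. By (S.7) and $A\ge1$,

$$
Z'\ge q-s\quad\Longrightarrow\quad f_y\ge f_y(\theta^*)+1\ \text{ on the whole slice through that anchor.} \tag{S.9}
$$

*Part (a).* Take

$$
\lambda=\frac s{e-1},\qquad q=\lfloor s+\lambda-s^{2/3}\rfloor,\qquad\ell=\Big\lceil\frac s{P(Z=s)}\Big\rceil .
$$

For $s\le j\le2s$, Stirling's formula gives

$$
P(Z=j)=\frac{\lambda^j}{j!}\Big(1-\frac\lambda{s^2}\Big)^{s^2-j}\prod_{i<j}\Big(1-\frac i{s^2}\Big)=\exp\{j\log(\lambda/j)+j-\lambda+O(\log s)\}.
$$

Since $q=e\lambda+O(s^{2/3})$, it follows that

$$
\log\ell=s\Big\{\log(e-1)-1+\frac1{e-1}\Big\}+O(\log s),\qquad\log P(Z=q)=-\frac s{e-1}+O(s^{2/3}).
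$$

The expression in braces is $0.1233\ldots<1/8$, so $M\ge2\ell s^2+4$ for large $d$. Adding the two equations gives

$$
\ell\,P(Z=q)=(1-1/e)^s\,e^{O(s^{2/3})}. \tag{S.10}
$$

For large $s$ and $j\ge q$, we have $P(Z=j+1)\le P(Z=j)/2$. Thus $P(Z\ge q)\le2P(Z=q)$, and

$$
P(\mathcal G^c)\le\{1-P(Z=s)\}^\ell+2\ell\,P(Z=q)\longrightarrow0 .
$$

The variable $Z'$ has mean at least $\lambda-1$ and variance at most $\lambda$, whereas $q-s\le\lambda-s^{2/3}$. Chebyshev's inequality and (S.9) give $P(\mathcal G,\ \Delta_1\ge1)\to1$. On $\mathcal G$, (S.8) and (S.10) give $t^2\le M^{-1}(1-1/e)^de^{O(d^{2/3})}$. This proves (a).

*Part (b).* Choose $\varepsilon\in(0,1/2)$ with $\varepsilon^2+2\varepsilon\log(1/\varepsilon)\le\gamma/2$. Take

$$
\ell=1,\qquad\lambda=(1+\varepsilon)s,\qquad q=\lceil(1+2\varepsilon)s\rceil .
$$

Then $M\ge2d^2\ge2s^2+4$, and $P(\mathcal G)=P(s\le Z<q)\to1$ by Chebyshev's inequality. The Chernoff bound $P\{Z\ge(1+u)\lambda\}\le e^{-u^2\lambda/3}$, with $u=\varepsilon/(1+\varepsilon)$, gives $P(Z\ge q)\le e^{-\varepsilon^2s/5}$. By (S.8), on $\mathcal G$,

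$$
t^2\le12s\,M^{-1}e^{-\varepsilon^2s/5}.
$$

Since $EZ'=(1+\varepsilon)(s-1)$, Markov's inequality applied to $\varepsilon^{Z'}$ yields

$$
P(Z'<q-s)\le P(Z'\le2\varepsilon s)\le\varepsilon^{-2\varepsilon s}e^{-(1-\varepsilon^2)(s-1)}\le e^{1-(1-\gamma/2)s}.
$$

A union bound over $n\le e^{(1-\gamma)d}$ anchors and (S.9) give $P(\Delta_n<1\mid\mathcal G)\le e^{2-\gamma s/2}$. This proves (b) with $c_\gamma=\varepsilon^2/11$. $\square$

The union bound does not use independence among the anchors. Part (b) therefore also holds for randomized Latin hypercubes, and for any other design that is independent of the data and has uniformly distributed points.

## E. Proof of Theorem 4.5

We use Example III, in which $\min f_y=0$. Condition on a value $a^*\ge1$ of the label; these values have total probability $2\delta$. Write $y=v^*+5a^*\mathbf e_1$ with $v^*\in\mathcal V$, and put $w_j=y-5j\mathbf e_1$.

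Where $a=j\ge1$, the loss is $1+|w_j|^2-2\langle v_j(\theta_j),w_j\rangle$. A uniform element of $\mathcal V$ has mean zero and covariance $M^{-1}\mathrm{Id}$, so

$$
\tau_j^2=\frac{8\delta}{dM}\,|w_j|^2\qquad(j\in[d]).
$$

We have $|w_{a^*}|=1$, and $|w_j|\ge4$ for $j\ne a^*$. Moreover, the loss is at most $4$ where $a=a^*$ and at least $9$ elsewhere. Hence

$$
\tau_0^2\ge25\cdot\frac{2\delta}d\Big(1-\frac{2\delta}d\Big)\ge\frac{25\delta}d>\tau_{a^*}^2 .
$$

The top-$d$ rule therefore freezes exactly $\theta_{a^*}$, and $\sqrt{Md/(8\delta)}\,t=1$.

Now choose the bijections $v_1,\dots,v_d$ independently and uniformly at random. For every choice, $v^*$ is uniform on $\mathcal V$, so the bijections are independent of $y$. Given $y$, the indices do not depend on the bijections. Condition on $y$, on all $v_j$ with $j\ne a^*$, and on the internal randomness of the design.

Each step then reveals only the value of $v_{a^*}$ on one cell. We may assume that no cell is repeated. The revealed values form a sample without replacement from $\mathcal V$, so each is marginally uniform.

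A slice contains a point with loss at most $1$ only if its revealed value $v$ satisfies $\langle v,v^*\rangle\ge1/2$. By Hoeffding's inequality, this has probability at most $e^{-M/8}$. With fewer than $e^{M/8}/2$ steps, the credited loss thus exceeds $1$ with conditional probability greater than $1/2$.

The event in the theorem consequently has probability greater than $\delta$ when averaged over the bijections. The same holds for at least one fixed choice of them. $\square$
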